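# Optimal Honest Inference from Weak Labels: The Faces of the Channel Set the Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how short an honest confidence interval for the clean risk of a fixed predictor can be when weak labels are spread over many strata. Recent work derives the sharp identified interval from the observed weak-label fibers and bounds the excess width of a confidence interval under a stability assumption. We remove that assumption and construct a single interval with minimax-optimal excess width. With $m$ strata and an audit sample of order $n$, the worst-case rate improves from $\sqrt{m\log m/n}$ to $\sqrt{m/(n\log m)}$.

Our main results concern laws at which the risk is point identified. There the rate depends on how the identified faces of the channel polytope meet. If the faces at some vertex have no common corrected loss, the optimal length is $\sqrt{m/(n\log^3m)}$. Otherwise length $m^{(d-1)/(2d)}/\sqrt n$ is attainable, where $d$ is an explicit count of facets. This rate is optimal for almost every channel and every nonconstant loss. The interval is given neither the faces nor $d$, and it allows an estimated channel. We also show that calibration error is not merely additive: it can change the exponent of $m$.

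## 1 Introduction

An evaluator with only weak labels can often bound the clean risk of a predictor without being able to identify it. Finer covariate strata can tighten these bounds, but they leave fewer observations in each stratum. How short can a valid confidence interval be?

In stratum $s$, let $K_s$ be the weak-label channel, $r_s$ the weak-label law, $L_s$ the clean-loss vector, and $q_s$ the target weight. Anonymous (n.d.), cited below as [A], showed that the identified set for the target risk is

$$
\mathcal I=\Big[\sum_s q_s\min_{p\in\Gamma_s}L_s^\top p,\ \sum_s q_s\max_{p\in\Gamma_s}L_s^\top p\Big],
\tag{1.1}
$$

where the *observed fiber* $\Gamma_s$ consists of the probability vectors $p$ with $K_sp=r_s$. The main inference results of that paper, its Theorems 4.3 and 4.6, give an honest interval and bound its Hausdorff distance from $\mathcal I$. Take $m$ balanced strata, an audit sample of order $n$, $n_Q$ target covariates, and equal error budgets. Apart from calibration error, the bound then has order

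$$
\sqrt{m\log m/n}+\sqrt{m/n_Q}.
\tag{1.2}
$$

It requires a local stability assumption, and it is the same whether or not the risk is point identified.

We replace (1.2) by optimal rates. The table gives them when the calibration and target samples have size at least $n$. Its terms are defined in Sections 2 and 5.

| Laws | Channel and loss | Minimax excess width |
|---|---|---|
| All | Some envelope is not affine | $\sqrt{m/(n\log m)}$ |
| Point identified | Star condition fails | $\sqrt{m/(n\log^3 m)}$ |
| Point identified | Star condition holds, with degree $d$ | $m^{(d-1)/(2d)}/\sqrt n$ |

The lower bounds assume a channel with positive entries. The last row is matched when the channel polytope is simple or the columns are in general position.

**Contributions.** First, we show that the stability assumption is unnecessary, even for the interval of [A]. Second, we introduce *moment fibers*, which constrain all strata jointly. They attain the first rate in the table for arbitrary stratum-specific channels and losses, and they reduce the target-sample term to $n_Q^{-1/2}$. Third, we show that the same interval attains the other two rates, and we prove the corresponding lower bounds. This classification is the main contribution. Fourth, we determine how limited calibration changes the exponent in the last row.

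**Scope.** We keep the fixed predictor, finite label sets and stratified covariate shift of [A]. The results concern statistical accuracy. We do not give an efficient algorithm for moment fibers.

## 2 Setup

There are $M$ clean labels, $J$ weak labels and $m\ge2$ strata. Write $\Delta_M$ for the probability simplex. Stratum $s$ has a known loss vector $L_s\in[0,1]^M$, a clean posterior $p_s\in\Delta_M$, and a column-stochastic $J\times M$ channel $K_s$. Its weak law is $r_s=K_sp_s$. The target risk is $R=\sum_sq_sL_s^\top p_s$.

For $r\in K\Delta_M$, define the fiber and its two *envelopes* by

$$
\Gamma(K,r)=\{p\in\Delta_M:Kp=r\},\qquad
\varphi^-=\min_{p\in\Gamma(K,r)}L^\top p,\qquad
\varphi^+=\max_{p\in\Gamma(K,r)}L^\top p .
$$

Their values in stratum $s$ are $\varphi_s^\pm$. For fixed $K$ and $L$, they are continuous piecewise affine functions of $r$, with $\varphi^-$ convex and $\varphi^+$ concave.

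All observations are independent. We observe $2N$ draws from each $r_s$. We also observe $n_Q$ draws from $q$, with empirical law $w$. Calibration follows one of two designs.

* **Separate calibration.** The channels are unrelated, as in [A]. We observe $2N$ draws from each column of each $K_s$.
* **Pooled calibration.** All strata share one channel $K$. We observe $n_K$ draws from each of its columns.

The values $n_Q=\infty$ and $n_K=\infty$ mean that the corresponding object is known. Put

$$
n=mN,\qquad \sigma=N^{-1/2}=\sqrt{m/n}.
$$

Let $\eta=n_K^{-1/2}$ under pooled calibration, and $\eta=0$ under separate calibration.

Fix $\delta\in(0,1/5]$. An interval $\mathcal C$ is *honest* if it contains $R$ with probability at least $1-\delta$ at every law of the design. Its *excess width* is the Hausdorff distance $d_H(\mathcal C,\mathcal I)$. If $\mathcal I$ is a point of $\mathcal C$, this is within a factor of two of the length of $\mathcal C$.

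**Assumption 2.1 (Sample sizes and overlap).** *We have $N\ge\log m$, $n_Q\ge m$, and $\sum_sq_s^2\le W/m$.*

This assumption is in force for all rates in Sections 4 and 5. Coverage does not need it.

To state lower bounds, fix $K$ and $L$, take $L_s=L$, and let $q$ be uniform and known. Write $\Pi=K\Delta_M$ for the *channel polytope*. For $A\subseteq\Pi$, let $\rho^*(A)$ be the infimum of those $\rho$ for which some honest interval satisfies

$$
\mathbb P\{d_H(\mathcal C,\mathcal I)\le\rho\}\ge1-\delta
\quad\text{whenever }K_s=K\text{ and }r_s\in A\text{ for all }s .
\tag{2.1}
$$

A competing interval may be tailored to $K$, $L$ and $A$, but it must be honest everywhere.

Unless stated otherwise, positive constants $c,C$ depend only on $J,M,W,\delta$, and on $K,L$ when these are fixed.

## 3 Confidence Fibers Without a Stability Assumption

By the error bound of Hoffman (1952), every channel has a finite constant $H(K)\ge1$ such that

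$$
\operatorname{dist}_1\big(p,\Gamma(K,r)\big)\le H(K)\|Kp-r\|_1
\qquad(p\in\Delta_M,\ r\in K\Delta_M).
\tag{3.1}
$$

The confidence-fiber interval of [A] is the smallest closed interval containing all values $\sum_sq_s'L_s^\top p_s'$. Here $q'$, the columns of $K_s'$, and $K_s'p_s'$ range over given nuisance sets. Strata with $q_s'=0$ are unconstrained.

**Proposition 3.1 (Excess width without stability).** *Suppose all members of these sets are within $\ell_1$ distances $\eta_q$, $\eta_s^K$ and $\eta_s^r$ of the respective true values. Then every point of the confidence-fiber interval is within*

$$
\eta_q+\sum_sq_sH(K_s)(\eta_s^r+\eta_s^K)
\tag{3.2}
$$

*of $\mathcal I$. If the sets contain the true values, (3.2) also bounds the excess width.*

Assumption 4.5 of [A] requires every nearby nonempty fiber to be close to the true fiber in both directions. This fails for a channel that merges two classes. If $K$ has columns $e_1,e_2,e_2$ and $r=e_2$, the fiber is a segment. An arbitrarily small change in the third column collapses it to a point. Proposition 3.1 covers this case because it uses (3.1) only at the true channel.

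## 4 Moment Fibers Under Estimated Channels

Separate confidence sets allow every stratum to err in the same direction. We prevent this by also constraining averages of local moments across strata.

Let $\theta_s=(r_s,K_s)$ under separate calibration and $\theta_s=r_s$ under pooled calibration. Let $D$ be its dimension. Coding labels by indicator vectors gives $2N$ i.i.d. vectors in $\{0,1\}^D$ with mean $\theta_s$. The mean $\tilde\theta_s$ of the first $N$ is the *pilot*. Put $\xi_s=(\tilde\theta_s,L_s)$, and write $\langle a_s\rangle=\sum_sw_sa_s$.

For $1\le k\le N$, take $k$ disjoint blocks of size $\lfloor N/k\rfloor$ from the last $N$ vectors. Call their means $\hat\theta_s^{(1)},\dots,\hat\theta_s^{(k)}$. For $\alpha\in\{1,\dots,D\}^k$, write $x^\alpha=\prod_ix_{\alpha_i}$ and set

$$
U_{s\alpha}=\prod_{i=1}^k\big(\hat\theta_s^{(i)}-\tilde\theta_s\big)_{\alpha_i}.
$$

Given the pilot, $U_{s\alpha}$ is unbiased for $(\theta_s-\tilde\theta_s)^\alpha$.

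Let $\mathcal S_j$ consist of the subsets of $\mathbb R^{D+M}$ defined by at most $j$ simultaneous polynomial inequalities, strict or weak, of degree at most $j$. Its VC dimension $V_j$ grows at most polynomially in $j$. With the universal constant $C_0$ of (A.2), define

$$
t_{jk}=\frac{20C_0}{\delta}\,j^2\sqrt{V_j}\,\|w\|_2\,(2D)^k(2k/N)^{k/2},
$$

$$
\tau=\sqrt{\frac{\log(10mD/\delta)}{2N}},\qquad
\kappa=\eta\sqrt{2\log(10JM/\delta)},\qquad
\epsilon_Q=\sqrt{\frac{\log(20/\delta)}{2n_Q}} .
$$

**Definition 4.1 (Moment fiber).** *Consider channels and posteriors $(K_s',p_s')_{s\le m}$, and form $\theta_s'$ using $r_s'=K_s'p_s'$. They are a* candidate *if:*

1. *$\|\theta_s'-\tilde\theta_s\|_\infty\le\tau$ for every $s$.*
2. *Under pooled calibration, the $K_s'$ coincide and are entrywise within $\kappa/2$ of the empirical channel.*
3. *For all $j\ge1$, $A\in\mathcal S_j$, $1\le k\le N$ and $\alpha\in\{1,\dots,D\}^k$,*

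$$
\Big|\Big\langle \mathbf 1\{\xi_s\in A\}\big(U_{s\alpha}-(\theta_s'-\tilde\theta_s)^\alpha\big)\Big\rangle\Big|\le t_{jk}.
\tag{4.1}
$$

*The* moment fiber *is the set of candidates. Optimizing over it gives*

$$
\widehat{\mathcal C}=\big[\inf\langle L_s^\top p_s'\rangle-\epsilon_Q,\ \sup\langle L_s^\top p_s'\rangle+\epsilon_Q\big].
$$

*If there is no candidate, set $\widehat{\mathcal C}=[0,1]$.*

**Theorem 4.2 (Coverage).** *In either design, for every law and all sample sizes, there is an event $\mathcal E$ of probability at least $1-\delta$ on which $\mathcal I\subseteq\widehat{\mathcal C}$.*

All the upper bounds below hold on this same event.

**Theorem 4.3 (Excess width at every law).** *In either design, allow arbitrary loss vectors, and let $H=\max_sH(K_s)$. On $\mathcal E$,*

$$
d_H(\widehat{\mathcal C},\mathcal I)\le C\Big\{H\Big(\frac{\sigma}{\sqrt{\log m}}+\eta\Big)+n_Q^{-1/2}\Big\},
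\tag{4.2}
$$

*where $C$ depends only on $J,M,W,\delta$.*

*Under pooled calibration with a common loss whose envelopes are both affine, the excess width is at most $C(n^{-1/2}+\eta+n_Q^{-1/2})$.*

**Theorem 4.4 (Matching lower bound).** *Suppose $K$ has positive entries and at least one envelope is not affine. In either design,*

$$
\rho^*(\Pi)\ge c\big(\sigma/\sqrt{\log m}+\eta\big).
$$

## 5 Why Faces Set the Rate Under Point Identification

This section uses pooled calibration and a common nonconstant loss vector $L$. Remark 5.7 treats several loss vectors. Write $K_y$ for column $y$ of $K$.

Call a nonempty face $G$ of $\Pi$ *identified* if it has a corrected loss, meaning a vector $g$ with $g^\top K_y=L_y$ whenever $K_y\in G$. If $r$ is in the relative interior of $G$, the labels that can receive positive mass in its fiber are exactly those with $K_y\in G$. The active-face criterion of [A, Theorem 5.5] states that the loss is constant on a fiber exactly when these labels have a corrected loss. Hence

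$$
\Pi_0:=\{r\in\Pi:\varphi^-(r)=\varphi^+(r)\}
$$

is the union of the identified faces. We assume $\Pi_0\ne\varnothing$.

Identification concerns one face at a time. Near a vertex, however, the data in a stratum cannot tell which face contains $r_s$. Inference therefore depends on all the identified faces that meet there.

**Definition 5.1 (Star condition).** *For a vertex $v\in\Pi_0$, let $\operatorname{St}(v)$ be the union of the identified faces containing $v$. The* star condition *holds if each such $v$ has a vector $g_v$ with*

$$
g_v^\top K_y=L_y\qquad\text{whenever }K_y\in\operatorname{St}(v).
$$

**Definition 5.2 (Degrees).** *Consider all pairs $(v,G)$, where $v\in\Pi_0$ is a vertex of an unidentified face $G$.*

* *The* degree *$d$ is the least positive integer such that, for every pair, $\operatorname{St}(v)$ is covered by at most $d$ facets of $\Pi$, none containing $G$.*
* *The* lower degree *$d_0$ is the least positive integer such that, for every pair, at most $d_0$ facets of $G$ through $v$ are identified.*

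The degree is finite. Indeed, an identified face does not contain $G$, and it is an intersection of facets of $\Pi$.

Recall that a polytope is *simple* if the edge directions at each vertex are linearly independent.

**Proposition 5.3 (Agreement of the degrees).** *Always $d_0\le d$. Equality holds in each of these cases:*

1. *$\Pi$ is simple. This includes every channel with $J\le3$. The star condition then holds automatically.*
2. *Every $\min(J,M)$ columns of $K$ are linearly independent. This includes Lebesgue-almost every channel.*

For $\varepsilon\ge0$, put

$$
\beta_\varepsilon=\min\big\{m^{-1/2}+m^{-\varepsilon}\eta/\sigma,\ m^{-1/4}\big\}.
$$

**Theorem 5.4 (Length under point identification).** *There is a constant $C_1$ such that the following hold on $\mathcal E$ whenever $N\ge C_1\log m$ and every $r_s$ lies in $\Pi_0$.*

*(i) For every channel,*

$$
d_H(\widehat{\mathcal C},\mathcal I)\le C\big\{\sigma(\log m)^{-3/2}+\eta+n_Q^{-1/2}\big\}.
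\tag{5.1}
$$

*(ii) Under the star condition,*

$$
d_H(\widehat{\mathcal C},\mathcal I)\le C\big\{\sigma\beta_0^{1/d}+\eta+n_Q^{-1/2}\big\}.
\tag{5.2}
$$

**Theorem 5.5 (Lower bounds under point identification).** *Suppose $K$ has positive entries.*

*(i) If the star condition fails, then $\rho^*(\Pi_0)\ge c\{\sigma(\log m)^{-3/2}+\eta\}$.*

*(ii) For every $\varepsilon>0$, we have $\rho^*(\Pi_0)\ge c_\varepsilon\{\sigma\beta_\varepsilon^{1/d_0}+\eta\}$.*

Thus, for a known positive channel, point identification improves on the single-stratum error $\sigma$ by a power of $m$ if and only if the star condition holds.

**Corollary 5.6 (Exact rates).** *Suppose $K$ has positive entries and $N\ge C_1\log m$. If the star condition fails, then*

$$
\rho^*(\Pi_0)\asymp\sqrt{\frac{m}{n\log^3m}}+n_K^{-1/2}.
$$

*If it holds and $d=d_0$, then for every fixed $\varepsilon>0$,*

$$
\rho^*(\Pi_0)\asymp
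\begin{cases}
m^{\frac12-\frac1{2d}}\,n^{-1/2},& n_K\ge n,\\[2pt]
m^{\frac12-\frac1{4d}}\,n^{-1/2}+n_K^{-1/2},& n_K\le n\,m^{-1/2-2\varepsilon}.
\end{cases}
$$

*For the remaining values of $n_K$, the rate $\sigma\beta_0^{1/d}+\eta$ is optimal up to a factor $C_\varepsilon m^\varepsilon$. The interval $\widehat{\mathcal C}$ attains all these rates.*

For example, take $d=2$ and $n_K=nm^{-3/5}$. The known-channel rate is $\sigma m^{-1/4}$, and the calibration error is $\sigma m^{-1/5}$. The optimal length is $\sigma m^{-1/8}$, which is polynomially larger than their sum.

**Remark 5.7 (Several loss vectors).** A classifier with finitely many outputs has finitely many loss vectors. The proof of Theorem 5.4 applies with $\langle\cdot\rangle$ restricted to the strata having any one of them, because this restriction adds only a bounded number of inequalities to the sets in (4.1). The excess width is at most the sum of the resulting bounds.

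**Example 5.8 (Every case occurs).** Let $u$ be the uniform weak law.

For any $d\ge1$, take $J=d+1$ and $M=d+2$. Set $K_y=(e_y+u)/2$ for $y\le J$, $K_M=u$, and $L=e_M$. Then $\Pi$ is a $d$-dimensional simplex and $\Pi_0$ is its boundary. The star condition holds, with degree $d$.

Next take $J=4$, and index six clean labels by pairs of weak labels. Set $K_{ab}=(e_a+e_b)/4+u/2$, and let $L$ be the indicator of label $13$. Then $\Pi$ is an octahedron whose proper faces are all identified. The star of $K_{12}$ contains the four columns in the identity $K_{13}+K_{24}=K_{14}+K_{23}$. The losses violate this identity, so the star condition fails.

## 6 Related Work

**Weak labels.** The identified interval, the active-face criterion and the confidence-fiber construction are due to [A]. Our proof of Theorem 5.5(ii) also uses the two-endpoint argument of its Proposition 3.5. Polo et al. (2024) earlier treated weak-supervision evaluation as a partial-identification problem.

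**Inference for linear programs.** Voronin (2025) and Budanova and Mbakop (2026) obtain root-$n$ inference for a fixed program with estimated constraints, without the usual constraint qualifications. Proposition 3.1 is an elementary result in the same spirit. The exact penalty in our proofs is classical and is central to Voronin's method. For covariate-averaged bounds, Ji et al. (2023) use duality to retain validity under misspecification. Ben-Michael (2025) and Khandamiryan and Semenova (2026) study conditional linear programs. Root-$n$ sharpness in this literature rests on accurate nuisance estimation, typically with a margin condition. We give minimax lengths with many strata and no margin condition.

**Nonsmooth functionals and testing.** Polynomial approximation and moment-matching priors come from Lepski et al. (1999) and Cai and Low (2011). The rate in Theorem 4.3 is the familiar one for an average of absolute values, and Theorem 4.4 adapts their lower-bound method. Matching local moments after a pilot step is the idea of Han et al. (2018). Optimizing a functional over a confidence set for a mixing law appears in Ignatiadis and Wager (2022) and Ye (2026). For $d=2$, the first two regimes of $\beta_0$ resemble those of tolerant testing (Canonne et al., 2022; Kania et al., 2025).

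To our knowledge, the star condition, the rates of Section 5, and their simultaneous attainment with an estimated channel are new.

## 7 Limitations and Broader Impact

Two gaps remain under the star condition. We do not determine the exponent when $d_0<d$, which requires a nonsimple polytope with columns not in general position. For intermediate calibration sizes, our bounds differ by an arbitrarily small power of $m$.

The lower bounds use positive channels and uniform target weights. With unbalanced samples, our upper bounds use the smallest count. Moment fibers give up the linear-program form of [A], and their constants are conservative. As with any weak-label audit, a wrong shift assumption or an unjustified pooling of channels can make the reported interval misleading.

## 8 Reproducibility Statement

The paper uses no data or computation. Appendix A proves all new results and states the classical tools it uses.

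## References

Anonymous. Target-risk identification and honest inference from weak labels: The observed fiber, not the row space. Manuscript under review, n.d. Cited as [A].

E. Ben-Michael. Partial identification via conditional linear programs: Estimation and policy learning. arXiv:2506.12215, 2025.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

S. Budanova and E. Mbakop. Inference on linear programs via feasibility testing. arXiv:2610.25453, 2026.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041, 2011.

C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. In *Conference on Learning Theory*, 2022.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

Y. Han, J. Jiao, and T. Weissman. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *Conference on Learning Theory*, 2018.

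A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

N. Ignatiadis and S. Wager. Confidence intervals for nonparametric empirical Bayes analysis. *Journal of the American Statistical Association*, 117:1149–1166, 2022.

W. Ji, L. Lei, and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.

L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

G. Khandamiryan and V. Semenova. Adaptive estimation of aggregated values of conditional linear programs. arXiv:2606.08359, 2026.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

F. M. Polo, S. Maity, M. Yurochkin, M. Banerjee, and Y. Sun. Weak supervision performance evaluation via partial identification. In *Advances in Neural Information Processing Systems 37*, 2024.

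A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

A. Voronin. The linear programming approach to partially identified models. arXiv:2503.14940, 2025.

K. Ye. Variance-adaptive confidence regions for fixed-benchmark binomial mixtures, with application to LLM evaluation. arXiv:2611.21266, 2026.

## A Proofs

### A.1 Proof of Proposition 3.1

Take a feasible tuple, and set $p_s'=p_s$ where $q_s'=0$. In every stratum, $\|K_sp_s'-r_s\|_1\le\eta_s^K+\eta_s^r$. By (3.1), $L_s^\top p_s'$ is within $H(K_s)(\eta_s^K+\eta_s^r)$ of $[\varphi_s^-,\varphi_s^+]$. Replacing $q'$ by $q$ changes the objective by at most $\eta_q$. This gives (3.2).

If the nuisance sets contain the truth, every selection from the true fibers is feasible. The interval then contains $\mathcal I$. ∎

### A.2 Proof of Theorem 4.2

Let $X$ be a coordinate of $\theta_s-\tilde\theta_s$. Integrating Hoeffding's inequality gives

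$$
\mathbb EX^{2k}\le 2\,k!/(2N)^k\le(k/N)^k.
$$

Given the pilot, the factors of $U_{s\alpha}$ are independent. Each has second moment at most $X^2+k/N$ for the relevant coordinate $X$. Hölder's and Minkowski's inequalities therefore give

$$
\mathbb EU_{s\alpha}^2\le(2k/N)^k,\qquad
\mathbb E\|\theta_s-\tilde\theta_s\|_2^{2k}\le(Dk/N)^k .
\tag{A.1}
$$

For a class of sets of VC dimension $V\ge1$, fixed points $\xi_s$, real numbers $a_s$, and independent uniform signs $\epsilon_s$,

$$
\mathbb E\sup_A\Big|\sum_s\epsilon_sa_s\mathbf 1_A(\xi_s)\Big|\le C_0\sqrt V\,\|a\|_2.
\tag{A.2}
$$

This is the entropy integral bound combined with the VC covering bound (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).

Fix $j,k,\alpha$, and consider the supremum over $A\in\mathcal S_j$ of the left side of (4.1) at the truth. Symmetrize conditionally on $w$ and the pilots, apply (A.2), and then use (A.1). The expectation of the supremum given $w$ is at most

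$$
2C_0\sqrt{V_j}\,\|w\|_2(2k/N)^{k/2}.
$$

By Markov's inequality, it exceeds $t_{jk}$ with probability at most $\delta/\{10j^2(2D)^k\}$. These probabilities sum over $j,k,\alpha$ to at most $\delta/5$.

By Hoeffding's inequality, the truth violates each of conditions 1 and 2 with probability at most $\delta/5$. With failure probability at most $\delta/5$, we also have

$$
\Big|\langle\varphi_s^\pm\rangle-\sum_sq_s\varphi_s^\pm\Big|\le\epsilon_Q\quad\text{for both signs}.
\tag{A.3}
$$

Finally, Markov's inequality gives, with total failure probability at most $\delta/5$,

$$
\|w\|_2^2\le\frac{10}\delta\Big(\|q\|_2^2+\frac1{n_Q}\Big),\qquad
\big\langle\|\theta_s-\tilde\theta_s\|_2^{2k}\big\rangle\le\frac{10}\delta(2Dk)^k\sigma^{2k}\quad(k\ge1).
\tag{A.4}
$$

Let $\mathcal E$ be the event that the truth is a candidate and (A.3)–(A.4) hold. It has probability at least $1-\delta$. On $\mathcal E$, every selection from the true fibers, paired with the true channels, is a candidate. By (A.3), $\mathcal I\subseteq\widehat{\mathcal C}$. ∎

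### A.3 A transfer lemma

A function of $\xi$ has *complexity* at most $j$ if each of its strict superlevel sets is a disjoint union of at most $j$ members of $\mathcal S_j$.

By the Tarski–Seidenberg theorem, a set defined by polynomial inequalities and quantifiers over real variables is a finite disjoint union of sets defined by simultaneous polynomial inequalities (Bochnak et al., 1998). A function defined by a fixed formula of this kind therefore has bounded complexity, uniformly in the real parameters of the formula.

**Lemma A.1.** *Let $1\le\ell\le N$ and $h>0$. For $\xi=(\tilde\theta,L)$, let*

$$
F(\xi,\theta)=\sum_{k=0}^{\ell}\ \sum_{\alpha\in\{1,\dots,D\}^k}b_\alpha(\xi)\Big(\frac{\theta-\tilde\theta}h\Big)^\alpha .
$$

*Suppose each coefficient with $k\ge1$ has complexity at most $j$ and satisfies $|b_\alpha(\xi_s)|\le B$ for all $s$. On $\mathcal E$, every candidate satisfies*

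$$
\big|\langle F(\xi_s,\theta_s')-F(\xi_s,\theta_s)\rangle\big|
\le \frac{CBj^C}{\sqrt m}\sum_{k=1}^\ell\Big(\frac{C\sqrt k\,\sigma}h\Big)^k .
$$

*In particular, the bound is:*

*(a) $CB/\sqrt m$ if $h=\sigma$ and $j,\ell$ are bounded;*

*(b) $C^\ell B/\sqrt m$ if $h=\tau$, $\ell\le\log m$ and $j\le C\ell$.*

*Proof.* Both the candidate and the truth satisfy (4.1). Their weighted moments over any $A\in\mathcal S_j$ thus differ by at most $2t_{jk}$. At the points $\xi_s$,

$$
b_\alpha=-B+\int_{-B}^B\mathbf 1\{b_\alpha>t\}\,dt .
$$

The term indexed by $\alpha$ therefore contributes at most $6Bj\,t_{jk}/h^k$. The term with $k=0$ cancels. Sum the remaining terms, using $\|w\|_2\le C/\sqrt m$ from (A.4). For (b), use $\tau\asymp\sigma\sqrt{\log m}$. ∎

### A.4 Proof of Theorem 4.3

For arbitrary real $K$ and $r$, define

$$
\psi^-=\min_{p\in\Delta_M}\{L^\top p+H\|Kp-r\|_1\},\qquad
\psi^+=\max_{p\in\Delta_M}\{L^\top p-H\|Kp-r\|_1\}.
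$$

Regard these as functions of $(\theta,L)$. Under pooled calibration, hold $K$ at its true value. They are $CH$-Lipschitz in $\theta$. By (3.1), $\psi^\pm(\theta_s,L_s)=\varphi_s^\pm$. On $\mathcal E$, every candidate satisfies

$$
\psi^-(\theta_s',L_s)-CH\eta\le L_s^\top p_s'\le\psi^+(\theta_s',L_s)+CH\eta .
\tag{A.5}
$$

We use the tensorized Jackson operator $\mathcal J_k$ on $[-1,1]^D$ (DeVore and Lorentz, 1993). It is a linear contraction in the uniform norm, its values have degree at most $k$ in each variable, and

$$
\|\mathcal J_kg-g\|_\infty\le C\operatorname{Lip}(g)/k.
$$

A polynomial of these degrees that is bounded by one on the cube has coefficients at most $C^k$, by its Chebyshev expansion. By the Riesz representation theorem, each coefficient of $\mathcal J_kg$ is thus an integral of $g$ against a fixed signed measure of total variation at most $C^k$.

Let $\psi$ be either of $\psi^\pm$, and set

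$$
g_\xi(u)=\psi(\tilde\theta+\tau u,L)-\psi(\tilde\theta,L).
$$

On the cube, its supremum norm and Lipschitz constant are at most $CH\tau$. For fixed $u$, its complexity in $\xi$ is bounded in terms of $J$ and $M$.

Suppose $1\le k\le(\log m)/D$. Apply Lemma A.1(b) to each monomial with coefficient $g_\xi(u)$, integrate against the corresponding signed measure, and sum. Both $\theta_s$ and $\theta_s'$ are within $\tau$ of the pilot, so adding the approximation error gives

$$
\big|\langle\psi(\theta_s',L_s)-\psi(\theta_s,L_s)\rangle\big|
\le CH\tau\big(k^{-1}+C^km^{-1/2}\big).
$$

Choose $k=\lfloor c\log m\rfloor$, with $c$ small enough that $C^k\le m^{1/4}$ and $Dk\le\log m$. The bound becomes $CH\sigma/\sqrt{\log m}$. If $k=0$, then $m$ is bounded and the Lipschitz bound $CH\tau$ suffices. Together with (A.3), (A.5) and Theorem 4.2, this proves (4.2).

If both envelopes are affine, write $\varphi^\pm(r)=g_\pm^\top r$ on $\Pi$. Then

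$$
g_-^\top r_s'-C\eta\le L^\top p_s'\le g_+^\top r_s'+C\eta.
$$

Lemma A.1(a) gives $|\langle g_\pm^\top(r_s'-r_s)\rangle|\le C\sigma/\sqrt m=Cn^{-1/2}$. ∎

### A.5 Tools for the lower bounds

Throughout this subsection, $K$ has positive entries.

**Lemma A.2.** *Suppose some $r\in A$ and some label $y$ satisfy $L_y\notin[\varphi^-(r),\varphi^+(r)]$. Then $\rho^*(A)\ge c(\sigma/\sqrt m+\eta)$.*

*Proof.* Let $p\in\Gamma(K,r)$ attain the endpoint nearest $L_y$, and put $p'=(1-t)p+te_y$. The null law uses $(K,p)$ in every stratum. The risk $L^\top p'$ is at distance at least $ct$ from its identified interval.

One alternative uses $(K,p')$ with $t=c\sigma/\sqrt m$. A second, for pooled calibration, uses $(K',p')$ with $t=c\eta$ and

$$
K'=K-K(p'-p)\mathbf 1^\top .
$$

This is a channel for small $c$, and $K'p'=r$.

Each changed observation contributes at most $Ct^2$ to the Kullback–Leibler divergence. For small $c$, Pinsker's inequality puts either alternative within total variation $0.1$ of the null. An honest interval then contains $L^\top p'$ with null probability at least $0.9-\delta>\delta$. ∎

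The lemma applies to $A=\Pi$ when an envelope is nonconstant. It applies to $A=\Pi_0$ because $L$ is nonconstant. It therefore supplies the term $\eta$ in all our lower bounds, and proves those bounds when $m$ is bounded. We may henceforth take $m$ large.

Fix $r_0\in\Pi$. Let $\mu$ be a signed measure on $\Delta_J$ with total mass zero and total variation at most one. Let $\mu^\pm$ be its positive and negative parts, and define the priors

$$
\pi_\pm=\mu^\pm+\{1-\mu^+(\Delta_J)\}\delta_{r_0}.
$$

Write $P_r$ for the law of $2N$ draws from $r$. Let $\chi^2$ be the squared $L_2(P_{r_0})$ norm of $\int(dP_r/dP_{r_0})\,d\mu(r)$. The binomial theorem gives

$$
\begin{aligned}
\chi^2&=\iint\Big(1+\sum_z\frac{(r-r_0)_z(r'-r_0)_z}{(r_0)_z}\Big)^{2N}d\mu(r)\,d\mu(r')\\
&\le\sum_{\ell\ge1}\frac{(CN)^\ell}{\ell!}\max_{\alpha\in\{1,\dots,J\}^\ell}\Big(\int(r-r_0)^\alpha d\mu\Big)^2 .
\end{aligned}
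\tag{A.6}
$$

Since $\pi_-\ge\delta_{r_0}/2$, the chi-square divergence between the two single-stratum mixtures is at most $2\chi^2$. If the $r_s$ are drawn independently from $\pi_+$ or from $\pi_-$, the two laws of the audit sample therefore satisfy

$$
\operatorname{TV}\le\tfrac12\big(e^{2m\chi^2}-1\big)^{1/2}.
\tag{A.7}
$$

**Lemma A.3.** *Let $k=\lceil\log m\rceil$ and $h=c\sqrt{k/N}\le1$, with $c$ sufficiently small. Suppose $r_0\in A$, and $\mu$ is supported on points of $A$ within sup-distance $h$ of $r_0$. Suppose $\mu$ annihilates all polynomials of degree at most $k$. If an envelope $\varphi$ satisfies*

$$
b:=\Big|\int\varphi\,d\mu\Big|\ge c'h/k^2
$$

*for a fixed $c'>0$, then $\rho^*(A)\ge b/4$ for large $m$.*

*Proof.* By (A.6),

$$
\chi^2\le\sum_{\ell>k}(CeNh^2/\ell)^\ell\le4^{-k}.
$$

The total variation in (A.7) thus tends to zero as $m\to\infty$. Calibration has the same law under both priors.

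The endpoint $m^{-1}\sum_s\varphi(r_s)$ has prior means that differ by $b$. Its standard deviation is at most $Ch/\sqrt m=o(b)$. Under either prior, it is within $b/4$ of its mean with probability at least $0.95$.

Suppose (2.1) held with $\rho<b/4$. Choosing the prior mean nearest the corresponding endpoint of $\mathcal C$ would give a test with both errors at most $\delta+0.05\le1/4$. This contradicts the total variation bound. ∎

### A.6 Proof of Theorem 4.4

A nonaffine envelope $\varphi$ has a breakpoint along some segment in $\Pi$. Hence there are $r_0$ and $z$, with $r_0\pm z\in\Pi$, such that

$$
\varphi(r_0+tz)=a_0+a_1t+a_2|t|\qquad(|t|\le1),\qquad a_2\ne0.
$$

Bernstein's theorem states that the best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $k$ has error at least $c/k$ (DeVore and Lorentz, 1993). By Hahn–Banach, some signed measure of total variation one annihilates these polynomials and integrates $|t|$ to at least $c/k$.

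Let $\mu$ be its image under $t\mapsto r_0+htz$. Lemma A.3 gives $\rho^*(\Pi)\ge ch/k\asymp\sigma/\sqrt{\log m}$. Combine this with Lemma A.2. ∎

### A.7 Proof of Proposition 5.3

Fix a pair $(v,G)$ and a cover as in Definition 5.2. Each identified facet of $G$ through $v$ lies in a member of the cover, because a relative interior point does. A facet of $\Pi$ not containing $G$ contains at most one facet of $G$. Hence $d_0\le d$.

Suppose $\Pi$ is simple. The faces through $v$ correspond to subsets of the edges at $v$. Choose an affine function that agrees with $\varphi^-$ at $v$ and on every identified edge at $v$. This is possible because the edge directions are independent. It then agrees with $\varphi^-$ on every identified face through $v$. Since $\mathbf 1^\top r=1$, it can be written as $g_v^\top r$. This proves the star condition.

Given an unidentified $G\ni v$, choose a minimal subset $B$ of its edges at $v$ that generates an unidentified face. That face has $|B|$ identified facets through $v$, so $|B|\le d_0$. Every identified face through $v$ omits some edge in $B$. For each edge in $B$, take the facet of $\Pi$ through $v$ that omits it. These facets cover $\operatorname{St}(v)$, and none contains $G$. Thus $d\le d_0$.

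In the second case, if $M\le J$, then $\Pi$ itself is identified. If $M>J$, each proper face contains at most $J-1$ columns. These are independent, so the face is identified. Either $\Pi$ is identified and $d=d_0=1$, or it is the only unidentified face. In the latter case, both degrees equal the largest number of facets through a vertex. ∎

### A.8 Proof of Theorem 5.4

Work on $\mathcal E$ and fix a candidate. By (A.3), it suffices to bound $|\langle L^\top p_s'-L^\top p_s\rangle|$. Write $\tilde r_s$ for the pilot.

For each facet $i$ of $\Pi$, choose a linear form $x_i$ that is nonnegative on $\Pi$ and vanishes there exactly on that facet. Normalize it so that $|x_i(u)|\le\|u\|_\infty$. Then

$$
\|r_s'-Kp_s'\|_\infty\le\kappa\asymp\eta,\qquad x_i(r_s')\ge-\kappa .
\tag{A.8}
$$

**Part (i).** We join the corrected losses of the faces with a polynomial partition of unity. For a small constant $c$, put

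$$
k=\big\lfloor\min\{c\log m,\sqrt{2\tau/\kappa}\}\big\rfloor ,
$$

where the second entry is infinite if $\kappa=0$. If $k=0$, then $m$ is bounded or $\tau\le C\eta$, and Theorem 4.3 already gives (5.1). Assume $k\ge1$, so that $\kappa\le2\tau$.

*Step 1: a polynomial cutoff.* Let $T_k$ be the Chebyshev polynomial, and define

$$
f(t)=\frac{1-T_k(1-2t)}{2k^2t},\qquad Q=f(2-f).
$$

These are polynomials, and $f(0)=1$. For $t=\sin^2a$,

$$
f(t)=\frac{\sin^2(ka)}{k^2\sin^2a}.
$$

Thus $0\le f\le1$ and $tf(t)\le k^{-2}$ on $[0,1]$. For $t=-\sinh^2a\in[-k^{-2},0]$, the hyperbolic version gives $0\le f\le\sinh^2(1)<2$. Consequently,

$$
Q(0)=1,\qquad 0\le Q(t)\le1,\qquad |t|Q(t)\le2k^{-2}\qquad(-k^{-2}\le t\le1).
\tag{A.9}
$$

The degree of $Q$ is at most $2k$, and its coefficients are at most $C^k$ in absolute value.

*Step 2: the partition of unity.* In a given stratum, call facet $i$ *near* if $x_i(\tilde r_s)\le\tau$. Set $f_i(r)=Q(x_i(r)/(2\tau))$ for near facets, and $f_i=0$ otherwise. For each set $S$ of facets, let

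$$
\lambda_S(r)=\prod_{i\in S}f_i(r)\prod_{i\notin S}(1-f_i(r)).
$$

These polynomials sum to one. At $r_s$ and $r_s'$, the arguments of $Q$ lie in the range of (A.9), so all the $\lambda_S$ are nonnegative.

Call $S$ *good* if the intersection of its facets is empty or identified, and *bad* otherwise. For $S=\varnothing$, the intersection means $\Pi$. For good $S$, let $g_S$ be a corrected loss on the intersection, or zero if it is empty. Then

$$
|L^\top p-g_S^\top Kp|\le C\sum_{i\in S}x_i(Kp)\qquad(p\in\Delta_M).
\tag{A.10}
$$

Indeed, at each vertex of $\Delta_M$, either the left side is zero or the sum is positive. Convexity extends the inequality to all $p$.

Every facet containing $r_s$ is near and has $f_i(r_s)=1$. Thus $\lambda_S(r_s)\ne0$ forces $S$ to include all such facets. Their intersection is identified because $r_s\in\Pi_0$, so $S$ is good.

*Step 3: approximation of the loss.* Put $z_s=\psi^-(\tilde r_s,L)$. Since $\psi^-(r_s,L)=\psi^+(r_s,L)$, inequality (A.5) and the Lipschitz property give $|L^\top p_s'-z_s|\le C\tau$. The same holds for $p_s$. Define

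$$
F_s(r)=\sum_{S\text{ good}}\lambda_S(r)(g_S^\top r-z_s),\qquad
E_s(r)=\sum_{S\text{ bad}}\lambda_S(r).
$$

Step 2 gives $E_s(r_s)=0$. For $i\in S$, (A.9) gives $\lambda_S(r_s')|x_i(r_s')|\le4\tau/k^2$. Using (A.8) and (A.10),

$$
|L^\top p_s'-z_s-F_s(r_s')|\le C\{\eta+\tau/k^2+\tau E_s(r_s')\}.
\tag{A.11}
$$

This also applies to the truth, where the last term is zero.

*Step 4: transfer.* Expand $F_s/\tau$ and $E_s$ in $(r-\tilde r_s)/\tau$. Both have degree at most $Ck$.

Only sets $S$ of near facets contribute. For their members, $|x_i(\tilde r_s)|\le\tau$. If such an $S$ is good, (A.10) at $p_s$ also gives $|g_S^\top\tilde r_s-z_s|\le C\tau$. All coefficients are therefore at most $C^k$ at the observed pilots.

The function $\psi^-(\cdot,L)$ is piecewise affine. Each coefficient is thus a polynomial in the pilot, of degree at most $Ck$, on each of a bounded number of polyhedral cells. Its complexity is at most $Ck$. For small $c$, Lemma A.1(b) gives

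$$
|\langle F_s(r_s')-F_s(r_s)\rangle|+\tau\langle E_s(r_s')\rangle\le C\tau m^{-1/4}.
$$

By (A.11), the total error is at most

$$
C\big(\eta+\tau/k^2+\tau m^{-1/4}\big)\le C\big(\eta+\tau/\log^2m\big).
$$

This proves (5.1).

**Part (ii).** We use the common corrected loss of a star, and control departures from the star by products of facet equations.

*Step 1: localization.* Let $3M\gamma$ be the smallest positive value of $x_i(v)$ over facets $i$ and vertices $v$. Choose $C_1$ so that $\tau\le\gamma/2$ and $N\ge2d$. We may assume $\kappa\le\gamma/2$, since otherwise $\eta\ge c$ and (5.2) is trivial. Define

$$
\Omega_v=\{r\in\Pi:x_i(r)\ge\gamma\text{ for every facet }i\text{ not containing }v\}.
$$

The smallest face containing any point of $\Omega_v$ also contains $v$.

Write $r_s$ as a convex combination of vertices. Some vertex $v$ has weight at least $1/M$. It belongs to $\Pi_0$, and $x_i(r_s)\ge3\gamma$ for all facets missing it. We can therefore define $v_s$ as the first vertex in $\Pi_0$ such that $x_i(\tilde r_s)\ge2\gamma$ for all facets missing it. Both $r_s$ and $Kp_s'$ lie in $\Omega_{v_s}$. In particular,

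$$
r_s\in\operatorname{St}(v_s),\qquad L^\top p_s=g_{v_s}^\top r_s .
$$

Lemma A.1(a) gives

$$
|\langle g_{v_s}^\top(r_s'-r_s)\rangle|\le C\sigma/\sqrt m .
\tag{A.12}
$$

*Step 2: the error of the corrected loss.* For each pair $(v,G)$, choose a covering list $B(v,G)$ of exactly $d$ facets as in Definition 5.2, repeating facets if necessary. Put

$$
\omega_v(r)=\sum_{G\ni v\text{ unidentified}}\ \min_{i\in B(v,G)}x_i(r).
$$

If the smallest face $G$ of $r\in\Omega_v$ is unidentified, its term in this sum is positive. Thus $\omega_v(r)=0$ implies $r\in\operatorname{St}(v)$. It follows that

$$
|L^\top p-g_v^\top Kp|\le C\omega_v(Kp)\qquad\text{whenever }p\in\Delta_M,\ Kp\in\Omega_v .
\tag{A.13}
$$

To see this, divide the domain into finitely many polytopes on which $\omega_v(Kp)$ is affine. The inequality holds at their vertices for some $C$, and extends by convexity.

Fix a pair $(v,G)$, label its listed forms $x_1,\dots,x_d$, and set

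$$
a_s=\mathbf 1\{v_s=v\}\max\big\{0,\min_{i\le d}x_i(r_s')\big\}.
$$

Since $\beta_0^{1/d}\ge m^{-1/2}$, equations (A.8), (A.12) and (A.13) reduce the theorem to

$$
\langle a_s\rangle\le C(\sigma\beta_0^{1/d}+\eta).
\tag{A.14}
$$

When $v_s=v$, at least one of $x_1(r_s),\dots,x_d(r_s)$ is zero. If $d=1$, then $a_s\le\mathbf 1\{v_s=v\}x_1(r_s'-r_s)+\kappa$, and Lemma A.1(a) proves (A.14). Assume $d\ge2$.

*Step 3: a normalized product.* Define

$$
F_s(r)=\mathbf 1\{v_s=v\}\prod_{i=1}^d\frac{x_i(r)}{\sigma+|x_i(\tilde r_s)|},\qquad
\Lambda_s=1+\frac{\|r_s-\tilde r_s\|_2+\|r_s'-\tilde r_s\|_2}{\sigma}.
$$

Apply Lemma A.1(a) to $\|(r-\tilde r_s)/\sigma\|_2^{2d}$ and use (A.4). This gives $\langle\Lambda_s^{2d}\rangle\le C$.

As polynomials in $(r-\tilde r_s)/\sigma$, both $F_s$ and $F_s^2$ have bounded coefficients of bounded complexity. Both vanish at $r_s$. Hence

$$
|\langle F_s(r_s')\rangle|\le Cm^{-1/2},\qquad\langle F_s(r_s')^2\rangle\le Cm^{-1/2}.
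\tag{A.15}
$$

Each factor of $F_s(r_s')$ has absolute value at most $\Lambda_s$. By (A.8), a negative factor has absolute value at most $\kappa/\sigma$. Therefore $F_s(r_s')\ge-(\kappa/\sigma)\Lambda_s^{d-1}$.

The first bound in (A.15) now gives $\langle|F_s(r_s')|\rangle\le C(m^{-1/2}+\eta/\sigma)$. The second gives the bound $Cm^{-1/4}$ by Cauchy–Schwarz. Together,

$$
\langle|F_s(r_s')|\rangle\le C\beta_0 .
$$

Suppose $a_s>0$. Some $x_i(r_s)$ is zero, so $a_s\le\sigma\Lambda_s$. Each factor then satisfies

$$
\frac{x_i(r_s')}{\sigma+|x_i(\tilde r_s)|}
\ge\frac{x_i(r_s')}{x_i(r_s')+\sigma\Lambda_s}
\ge\frac{a_s}{2\sigma\Lambda_s}.
$$

Thus $a_s\le2\sigma\Lambda_s|F_s(r_s')|^{1/d}$ in every stratum. Hölder's inequality gives

$$
\langle a_s\rangle\le2\sigma\langle\Lambda_s^{d/(d-1)}\rangle^{1-1/d}\langle|F_s(r_s')|\rangle^{1/d}\le C\sigma\beta_0^{1/d}.
$$

This proves (A.14). ∎

### A.9 Proof of Theorem 5.5

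**Part (i).** Suppose the star condition fails at $v$. By linear algebra, there are coefficients $a_y$, supported on the columns in $\operatorname{St}(v)$, such that

$$
\sum_ya_yK_y=0,\qquad \sum_ya_yL_y\ne0,\qquad \sum_y|a_y|=1 .
$$

Since the columns sum to one, $\sum_ya_y=0$.

Take $k$ and $h$ as in Lemma A.3. Markov's polynomial inequality gives $|F'(0)|\le2k^2\sup_{[0,1]}|F|$ for degree at most $k$. By Hahn–Banach, there is a signed measure $\nu$ on $[0,1]$, of total variation at most $2k^2$, with $\int F\,d\nu=F'(0)$ for all such polynomials.

Let $\nu_y$ be its image under $t\mapsto v+ht(K_y-v)$, and put

$$
\mu=\frac1{2k^2}\sum_ya_y\nu_y .
$$

This measure is supported on $\Pi_0$. It annihilates polynomials of degree at most $k$, by the chain rule and $\sum_ya_y(K_y-v)=0$.

Each segment $[v,K_y]$ lies in an identified face. The envelope $\varphi^-$ is affine on it and equals $L_y$ at $K_y$. Hence

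$$
\int\varphi^-d\mu=\frac h{2k^2}\sum_ya_yL_y .
$$

Lemma A.3 with $r_0=v$ gives $\rho^*(\Pi_0)\ge ch/k^2\asymp\sigma(\log m)^{-3/2}$. Lemma A.2 supplies the term $\eta$.

**Part (ii).** If $d_0=1$, Lemma A.2 suffices. Assume $d_0\ge2$. Since $\beta_\varepsilon$ is nonincreasing in $\varepsilon$, we may also assume $\varepsilon<1/4$.

*Step 1: reduction to a hidden interval.* Suppose a null mixture is supported on laws with channel $K$ and all $r_s\in\Pi_0$. Suppose an alternative mixture has a data law within total variation $0.1$ of the null, and its identified interval has length at least $b$ with prior probability at least $0.95$. Then

$$
\rho^*(\Pi_0)\ge b/2 .
\tag{A.16}
$$

Indeed, the two endpoints of an identified interval are the risks of observationally equivalent laws. An honest interval contains both with probability at least $1-2\delta$. Under the null mixture, its length is therefore at least $b$ with probability at least $0.95(1-2\delta)-0.1>\delta$. Since each null identified set is a point, (A.16) follows.

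*Step 2: the geometry.* Choose a pair $(v,G)$ with $d_0$ identified facets of $G$ through $v$. Work in the linear span of $G-v$. Let $Z$ be the union of these facets, translated by $-v$. Let $P$ be the product of their $d_0$ defining linear forms. These forms are pairwise nonproportional, and each facet has nonempty interior in its hyperplane. A polynomial therefore vanishes on $Z$ if and only if it is divisible by $P$.

Fix $z_*$ with $v+z_*$ in the relative interior of $G$. Each of the linear forms is nonzero at $z_*$. The function $\varphi^+-\varphi^-$ is concave, nonnegative, and positive at $v+z_*$. Hence

$$
(\varphi^+-\varphi^-)(v+tz_*)\ge ct\qquad(0\le t\le1).
\tag{A.17}
$$

*Step 3: alternatives with the same channel.* No nonzero polynomial of degree below $d_0$ vanishes on $Z$. Evaluations on $Z$ thus span the dual of that polynomial space. There is consequently a finitely supported signed measure $\nu_0$ on $Z$ such that $\delta_{z_*}-\nu_0$ annihilates all polynomials of degree below $d_0$.

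Normalize this difference to have total variation one, and let $\mu$ be its image under $z\mapsto v+hz$. Take $h=c\sigma m^{-1/(2d_0)}$. With $r_0=v$, (A.6) gives $\chi^2\le C(Nh^2)^{d_0}$. For small $c$, the total variation in (A.7) is at most $0.1$.

The prior $\pi_-$ is supported on $\Pi_0$. The prior $\pi_+$ is supported on $\Pi$ and has an atom of fixed positive mass at $v+hz_*$. For large $m$, at least a fixed fraction of the strata fall at this atom with probability at least $0.95$. By (A.16) and (A.17),

$$
\rho^*(\Pi_0)\ge c\sigma m^{-1/(2d_0)}.
\tag{A.18}
$$

This completes the proof if $\eta=0$. Assume $\eta>0$.

*Step 4: matching twice as many moments.* Fix an integer $k\ge d_0/\varepsilon$. Constants may now depend on $\varepsilon$. Decompose the polynomials of degree at most $k$ as

$$
\mathcal V_0\oplus\mathcal V_1\oplus\mathcal V_2 ,
$$

where $\mathcal V_2$ consists of the multiples of $P^2$, and $\mathcal V_1\oplus\mathcal V_2$ consists of the multiples of $P$. Choose the complements separately in each homogeneous degree. Every polynomial of degree below $2d_0$ then lies in $\mathcal V_0\oplus\mathcal V_1$.

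The directional derivatives $F\mapsto\partial_{z_*}F(z)$, for $z\in Z$, span the dual of $\mathcal V_1$. To see this, suppose they all vanish on $F=PF_1\in\mathcal V_1$. At a point of $Z$ on exactly one of the hyperplanes,

$$
\partial_{z_*}F=F_1\,\partial_{z_*}P,\qquad \partial_{z_*}P\ne0.
$$

Such points are dense in $Z$. Thus $F_1$ vanishes on $Z$, so $P^2$ divides $F$, and $F=0$.

Choose points $z_i\in Z$ whose derivative functionals form a basis of this dual. As $\zeta\downarrow0$, the functionals

$$
F\mapsto\zeta^{-1}F(z_i\pm\zeta z_*)\qquad(F\in\mathcal V_1)
$$

converge to that basis and its negatives. For small $\zeta$, their convex hull therefore contains a fixed ball around zero. The functional $F\mapsto\zeta^{-1}F(\zeta^{1/d_0}z_*)$ stays bounded on $\mathcal V_1$, because $P$ is homogeneous of degree $d_0$. It follows that there are coefficients $0\le a_{i,\pm}\le C$ for which

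$$
\nu_1=\delta_{\zeta^{1/d_0}z_*}+\sum_{i,\pm}a_{i,\pm}\,\delta_{z_i\pm\zeta z_*}
$$

annihilates $\mathcal V_1$.

Evaluations on $Z$ span the dual of $\mathcal V_0$. We can thus choose a signed measure $\nu_0$ on a fixed finite subset of $Z$, of bounded total variation, that agrees with $\nu_1$ on $\mathcal V_0$. This measure vanishes on all multiples of $P$, so $\nu_1-\nu_0$ annihilates $\mathcal V_0\oplus\mathcal V_1$.

On the support of $\nu_1-\nu_0$, we have $|P|\le C\zeta$. Its moments of degree below $2d_0$ are therefore zero, and its other moments through degree $k$ are $O(\zeta^2)$.

*Step 5: scaling.* For a small constant $c_1$, set

$$
\zeta=c_1\min\{m^{\varepsilon-1/4},\eta/\sigma\},\qquad h=\sigma m^{-\varepsilon/d_0}.
$$

Normalize $\nu_1-\nu_0$ to have total variation one, and let $\mu$ be its image under $z\mapsto v+hz$. By (A.6),

$$
\chi^2\le C\big\{\zeta^4m^{-4\varepsilon}+m^{-2\varepsilon(k+1)/d_0}\big\}\le C\big(c_1^4m^{-1}+m^{-2}\big).
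$$

For small $c_1$ and large $m$, the total variation in (A.7) is at most $0.05$.

The prior $\pi_-$ is supported on $\Pi_0$. The prior $\pi_+$ lies in the affine hull of $\Pi$, within distance $Ch\zeta\le Cc_1\eta$ of $\Pi$. It has an atom of mass at least $c$ at $v+t_*z_*$, where

$$
t_*=h\zeta^{1/d_0}\asymp\sigma\min\{m^{-1/4},m^{-\varepsilon}\eta/\sigma\}^{1/d_0}.
$$

*Step 6: a nearby channel.* Fix $\bar r$ in the relative interior of $\Pi$, and put

$$
K'=K+c_2\eta(K-\bar r\mathbf 1^\top).
$$

For small $c_2$, this is a channel. As in Lemma A.2, its calibration law is within total variation $0.05$ of that of $K$. Its polytope is $\Pi+c_2\eta(\Pi-\bar r)$, which contains the support of $\pi_+$ if $c_1$ is small relative to $c_2$. Use $K$ with $\pi_-$ as the null mixture, and $K'$ with $\pi_+$ as the alternative.

The fiber of $K'$ at $r$ equals the fiber of $K$ at $\bar r+(r-\bar r)/(1+c_2\eta)$. By (A.17) and Lipschitz continuity, the loss has range of length at least $ct_*-C\eta$ on the fiber at the distinguished atom.

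If $t_*$ exceeds a large constant times $\eta$, then (A.16) gives $\rho^*(\Pi_0)\ge ct_*$, as in Step 3. Otherwise Lemma A.2 gives the same conclusion. Combining this with (A.18) and Lemma A.2 proves the result, because

$$
\beta_\varepsilon\le m^{-1/2}+\min\{m^{-1/4},m^{-\varepsilon}\eta/\sigma\}.\qquad\blacksquare
$$

### A.10 Proof of Corollary 5.6

Combine Theorems 4.2, 5.4 and 5.5. If $n_K\ge n$, then $\eta/\sigma\le m^{-1/2}$, so $\beta_0\asymp\beta_\varepsilon\asymp m^{-1/2}$. If $n_K\le nm^{-1/2-2\varepsilon}$, then $\eta/\sigma\ge m^{\varepsilon-1/4}$, so $\beta_0=\beta_\varepsilon=m^{-1/4}$. For all $n_K$, we have $\beta_\varepsilon\ge m^{-\varepsilon}\beta_0$. ∎
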